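# Calibrating Frontier Pruning in Closed Loop: A Sharp Oracle Inequality for Arbitrary Search Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning low-scoring candidates can make LLM-guided search cheaper, but it also changes which frontiers the search visits. A margin calibrated on unpruned runs can therefore fail on every deployed run, and the deployed risk can oscillate exponentially often as the margin varies. We determine how many calibration tasks are needed to control this closed-loop risk. Consider any controller that scores at most $B$ candidates. With probability $1-\delta$, our procedure returns a margin of risk at most $\alpha$ that is no larger than the start of any interval of width $w$ on which the risk is at most $\alpha-\varepsilon$. It needs

$$O\!\left(\frac{\alpha}{\varepsilon^2}\ln\frac1{w\delta}+\frac{\ln B}{\varepsilon}\right)$$

tasks and is told neither $w$ nor $\varepsilon$. It assumes no monotonicity, continuity or stability of the losses or of their mean. A matching lower bound holds for depth-first search. Uniform convergence gives order $\alpha B/\varepsilon^2$. The proof also gives a rate-optimal oracle inequality for risk control with arbitrary non-monotone losses on an ordered grid.

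## 1 Introduction

An LLM-guided search proposes candidate steps, scores them with an imperfect evaluator, and lets a controller choose what to expand. PAC-CF (Qian et al., 2026) discards each candidate whose score trails the frontier leader by more than a margin. It calibrates that margin conformally on runs of the unpruned, or *native*, controller. Its guarantee concerns those native runs, and its authors leave open a guarantee for the frontiers that pruning induces.

The two guarantees can differ completely: Section 3 gives a task with native coverage one and deployed coverage zero. Calibrating on pruned runs raises a second difficulty. Admitting one more candidate can redirect the whole search, so a larger margin can be less safe. A budget of $B$ candidates allows $2^{\Theta(B)}$ different runs of one task, with arbitrary outcomes. Estimating this risk curve from $n$ tasks incurs error of order $\sqrt{B/n}$.

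We show that a good margin can be found without estimating the curve. The budget then leaves the $n^{-1/2}$ term altogether and contributes only $(\ln B)/n$. Our contributions are:

- **Theory:** We prove an oracle inequality for arbitrary risk curves on $K$ ordered thresholds. Competing with a threshold costs a term set by the safe interval that follows it, plus $(\ln\ln K)/n$ (Theorem 5).
- **Calibration:** We deduce finite-sample guarantees for every budgeted controller with a real-valued margin (Theorem 6). The sample complexity is optimal up to an absolute constant, jointly in $\alpha,\varepsilon,\delta,w$ and $B$ (Theorem 9).
- **Deployment:** The controller and the pruning rule are unchanged. The calibrated margin preserves a valid continuation, with the prescribed probability, on the frontiers that the pruned search visits (Corollary 7).

## 2 Related Work

**Search and pruning.** Qian et al. (2026) supply the pruning rule and the path-survival event studied here. Deutschmann et al. (2024) calibrate beam search, and Yang et al. (2026) calibrate successive stages on the survivors of earlier ones. We calibrate one frozen margin that acts throughout an arbitrary search. Balcan et al. (2018) used the piecewise-constant dependence of tree search on a parameter to prove uniform convergence. We use that structure only to construct a grid.

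**Calibration without monotonicity.** Risk-controlling prediction sets (Bates et al., 2021) and conformal risk control (Angelopoulos et al., 2024) were designed for monotone losses. Learn-then-Test (Angelopoulos et al., 2025) is valid without monotonicity. However, a Bonferroni correction pays for every grid point, and a fixed sequence stops at its first failed test. Both can lose order $\sqrt{\ln K/n}$ in the risk level.

Aldirawi et al. (2026) prove that this order is sharp for the excess risk of the conformal selector. They note that their lower bound does not cover all selection rules. Angelopoulos (2026) and Prinster et al. (2026) obtain guarantees from stability or smoothness.

**Noisy search and data reuse.** Noisy binary search (Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007) obtains a fresh observation at each query. Here one task is reused at many margins, with arbitrary dependence between its outcomes. General methods for data reuse (Bassily et al., 2016) would run a bisection with $\tilde O(\sqrt{\ln K}/\varepsilon^2)$ tasks.

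Our reweighting is in the spirit of probabilistic bisection, but uses a Hilbert kernel. That kernel also underlies the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). Lemma 2 is a version of the classical exponential integrability of conjugate functions (Zygmund, 1959, Chapter VII). Our final testing step is a weighted form of Learn-then-Test.

## 3 Preliminaries

**Tasks and controllers.** A task $x$ contains a problem and all random seeds used in searching it. Calibration and deployment tasks are i.i.d. Scores lie in $[0,1]$. A candidate's *gap* is the highest score at its frontier minus its own score. The margin $\tau\in[0,1]$ admits the candidates whose gap is at most $\tau$. The controller scores at most $B$ candidates and sees $\tau$ only through the admission decisions. It is otherwise arbitrary.

A run makes at most $B$ comparisons with $\tau$. For each task, it is therefore a right-continuous step function of $\tau$ with at most $2^B$ pieces.

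**Closed-loop risk.** Following Qian et al., a candidate is *valid* if its subtree contains a solution, and a frontier is *protected* if it has a valid candidate. Let $\ell(x,\tau)=1$ if the run *with margin $\tau$* prunes all valid candidates at some protected frontier, and let $\ell(x,\tau)=0$ otherwise. The closed-loop risk is

$$R(\tau)=\mathbb E\,\ell(X,\tau),\qquad R(1)=0.$$

Our upper bounds hold for every $[0,1]$-valued loss that is determined by the task and its run and vanishes at $\tau=1$. To make such a loss binary, attach a uniform variable $U$ to each task and use $\mathbf 1\{U<\ell\}$.

**Stretches.** A *stretch* is a closed interval of margins. Its *weight* is its mass under a probability measure $\omega$ chosen in advance. The measure $\omega$ expresses a preference and is not an assumption about the tasks. We write $c$ and $C$ for positive absolute constants whose values may change.

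**Running example: two branches.** Let the controller search depth-first in the order in which candidates were proposed. The root proposes $a$ with score $0.75$, then $a'$ with score $1$. Below $a$, a solution has the top score. Below $a'$, a dead end scores $1$ and a solution scores $0.5$.

The native run solves the task through $a$, and every frontier it sees has a valid leader. With exact labels, PAC-CF therefore selects $\tau=0$. The deployed run prunes $a$, enters $a'$, and prunes the remaining solution.

Exchanging the two subtrees gives the loss $\mathbf 1\{0.25\le\tau<0.5\}$, which is not monotone.

## 4 Methodology

We first work on a grid $[K]=\{1,\dots,K\}$. Each task supplies a binary loss vector with mean $R$ and arbitrary dependence between coordinates. The extra option $\infty$, meaning no pruning, has risk zero. Put $\Lambda=\ln\ln(16K)$.

### 4.1 Localization without monotonicity

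Fix $0<\varepsilon\le\alpha/2\le1/4$. This subsection uses the following model, which Section 4.2 removes.

**Assumption 1 (Safe suffix).** There is a fixed, unknown $b\in[K]$ such that $R(j)\le\alpha-\varepsilon$ for all $j\ge b$.

Nothing is assumed to the left of $b$, so $b$ may be impossible to locate. We seek instead a distribution $\nu$ that puts mass on safe margins no larger than $b$. Define its *gain* by

$$G(\nu)=\sum_{j\le b}\nu(j)u_j,\qquad u_j=\frac{(\alpha-\varepsilon/2-R(j))_+}{\varepsilon}.$$

**Lemma 1 (Amplification).** *Let $A=4e^8$. For each $\eta\in(0,1]$ there are known numbers $N\in\mathbb N$, $m\in[0,1]$ and $\gamma\in(0,1/2]$ with*

$$\gamma\ge\frac{\eta}{3A},\qquad \frac N\gamma\le C\left(\frac1\varepsilon+\frac{\alpha\eta}{\varepsilon^2}\right),$$

*and a vector $f\in\{0,1\}^K$ computed from $N$ tasks, such that*

$$\mathbb Ef(j)\le m-\gamma\quad(j\ge b),\qquad \mathbb Ef(j)\ge m+\gamma-A\gamma u_j\quad(j\in[K]).$$

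*Proof: Appendix A.1.*

For $\rho>0$, define the kernel $\psi(z)=z/(z^2+\rho^2)$.

**Lemma 2 (Bounded normalization).** *If $|g|\le1$ and $H(x)=\int_0^1\psi(x-y)g(y)\,dy$, then $\int_0^1e^{H(x)/3}dx\le11$.*

*Proof: Appendix A.2.*

The kernel collects evidence from $\ln(1/\rho)$ scales, while the bound in Lemma 2 does not depend on $\rho$. The next routine exploits this.

**The routine $\mathrm{Zoom}(\pi,h)$.** Its inputs are a distribution $\pi$ on $[K]$ and a scale $h\ge h_0:=903A$. Set $\rho=e^{-h}$ and apply Lemma 1 with $\eta=h_0/h$. Then $\gamma\ge301/h$, so $q:=\lceil300/\gamma\rceil\le h$. Start from $\pi_1=\pi$. For $t=1,\dots,q$:

1. Let $F_t$ be the distribution function of $\pi_t$. Give $j$ the cell $c_{t,j}=(F_t(j-1),F_t(j)]$.
2. Form $f_t$ from $N$ fresh tasks. Set $g_t=f_t(j)-m$ on $c_{t,j}$, and $H_t(x)=\int_0^1\psi(x-y)g_t(y)\,dy$.
3. Set $\pi_{t+1}(j)\propto\int_{c_{t,j}}(1+e^{H_t(x)/3})\,dx$.

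The routine returns $\pi'=\frac1{q+1}\sum_{t=1}^{q+1}\pi_t$. For each anchor $a\in[K]$, it also returns a *fallback* distribution

$$\nu_a(j)\propto\sum_{t=1}^q\int_{c_{t,j}}\frac{dy}{|F_t(a)-y|+\rho}.$$

**Lemma 3 (Progress or a safe alternative).** *Zoom uses at most $C(1/\varepsilon+\alpha/(\varepsilon^2h))$ tasks. Under Assumption 1, with probability at least $1-e^{-4}$, every interval $I\ni b$ with $\pi(I)\ge e^{-4h}$ satisfies at least one of*

$$\pi'(I)\ge e^{-2h},\qquad\qquad \min_{a\in I}G(\nu_a)\ge\frac1{24A}.$$

*Proof: Appendix A.3.*

This dichotomy replaces monotonicity. If the region around $b$ fails to gain mass, the fallback finds safe margins to its left. The statement holds for all $I$ simultaneously, so the interval can be chosen after all the data have been seen.

**Proposition 4 (Proposal distribution).** *There is an absolute constant $C_0$ with the following property. For each integer $L\ge1$, a routine $\mathrm{Propose}(K,\varepsilon,L)$ uses at most*

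$$C_0\left(\frac{L+\Lambda}{\varepsilon}+\frac{\alpha}{\varepsilon^2}\right)$$

*tasks and returns a distribution $\nu$ on $[K]$. Under Assumption 1, $G(\nu)\ge e^{-C_0L}$ with probability at least $1-e^{-L}$.*

*Construction and proof: Appendix A.4.*

### 4.2 Calibration on closed-loop trajectories

> **Algorithm 1: Calibration on an ordered grid**
>
> **Require:** $n$ tasks, level $\alpha$, failure probability $\delta$, and a distribution $\omega$ on $[K]$.
>
> 1. Reserve $n'=\lceil n/2\rceil$ tasks for testing. Let $\widehat R$ be their empirical risk.
> 2. For integers $L\ge1$, set $\varepsilon_L=C_1\big(\sqrt{\alpha L/n}+(L+\Lambda)/n\big)$, where $C_1$ is a large absolute constant. Keep those $L$ with $\varepsilon_L\le\alpha/2$. If there are none, return $\infty$.
> 3. For each kept $L$ and each $s\in[K]$, run $\mathrm{Propose}(s,\varepsilon_L,L)$ on the subgrid $[s]$ to obtain $\nu_{L,s}$. All these calls share the unreserved tasks.
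> 4. Draw $k_1,k_2,\dots$ independently from $\nu\propto\sum_{L,s}2^{-L}\omega(s)\nu_{L,s}$.
> 5. Certify $k_i$ if $\widehat R(k_i)\le\alpha-\sigma_i$, where $\sigma_i=\sqrt{2\alpha\ln(4i^2/\delta)/n'}$. Only the finitely many $i$ with $\sigma_i\le\alpha$ matter.
> 6. Return the smallest certified margin $\widehat k$, or $\infty$ if there is none.

**Theorem 5 (Oracle inequality for arbitrary risk curves).** *Let $0<\alpha\le1/2$ and $0<\delta\le1/4$. For every distribution of loss vectors, with probability at least $1-\delta$, Algorithm 1 satisfies $R(\widehat k)\le\alpha$, and $\widehat k\le k$ for every stretch $[k,s]$ of weight $w>0$ with*

$$\max_{k\le j\le s}R(j)\le\alpha-C\left(\sqrt{\frac{\alpha\ln(1/(w\delta))}{n}}+\frac{\ln\ln(16K)}{n}\right).\tag{1}$$

*Proof: Appendix A.5.*

For example, let $\omega$ put half its mass on $K$ and spread the rest uniformly. Single-point stretches recover the Bonferroni rate. Stretches that end at $K$ give the benchmark of fixed-sequence testing, with no dependence on $K$ in the square-root term. Between these extremes, the procedure passes over unsafe regions to reach a safe stretch, and pays only for that stretch's weight.

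**Theorem 6 (Closed-loop calibration).** *Let $B\ge2$, $2^{-B}\le\alpha\le1/2$ and $0<\delta\le1/4$, and let $\omega$ be a probability measure on $[0,1]$. There is a procedure using $n$ tasks such that, for every controller and task distribution, the following holds with probability at least $1-\delta$. Its output satisfies $R(\widehat\tau)\le\alpha$, and $\widehat\tau\le\tau$ for every stretch $[\tau,\tau']$ of weight $w>0$ with*

$$\sup_{[\tau,\tau']}R\le\alpha-C\left(\sqrt{\frac{\alpha\ln(1/(w\delta))}{n}}+\frac{\ln B}{n}\right).\tag{2}$$

*Proof: Appendix A.6.*

### 4.3 Online frontier pruning

The margin is frozen and then used in the score-gap rule. A small adjustment gives a marginal guarantee of the conformal type.

**Corollary 7 (Path survival on deployed trajectories).** *Run the procedure of Theorem 6 at level $\alpha'=\alpha-3\sqrt{\alpha/n}$, or return $\widehat\tau=1$ if $\alpha'<\alpha/2$. Theorem 6 still holds, with a larger $C$. Moreover, with probability at least $1-\alpha$ over calibration and a new task, the deployed run keeps a valid candidate at every protected frontier it visits.*

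*Proof: Appendix A.6.*

Algorithm 1 may run a task at every grid margin. A cheaper procedure gives a weaker guarantee.

**Proposition 8 (Few runs per task).** *Let $\delta\le1/4$. Under Assumption 1, bisection with early stopping returns $\widehat k\le b$ with $R(\widehat k)\le\alpha$, with probability at least $1-\delta$. It uses $O(\alpha(\Lambda+\ln(1/\delta))/\varepsilon^2)$ tasks and runs each at most $\lceil\log_2(K+1)\rceil$ times.*

*Proof: Appendix A.7.*

## 5 Lower Bounds

Call a procedure *$(\alpha,\varepsilon,\delta,w)$-reliable* if, for every task distribution, both of the following hold with probability at least $1-\delta$:

- $R(\widehat\tau)\le\alpha$.
- $\widehat\tau\le\tau$ whenever $R\le\alpha-\varepsilon$ on $[\tau,\tau+w]\subseteq[0,1]$.

**Theorem 9 (Matching lower bound).** *Let $0<\varepsilon\le\alpha/2\le1/4$, $0<\delta\le1/4$ and $2^{-B/4}\le w\le1/8$. For depth-first search in proposal order with budget $B$, every $(\alpha,\varepsilon,\delta,w)$-reliable procedure needs*

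$$n\ge c\left(\frac{\alpha}{\varepsilon^2}\ln\frac1{w\delta}+\frac{\ln B}{\varepsilon}\right)$$

*tasks. This holds even if it sees each task's entire tree, scores and labels.*

*Proof: Appendix A.8.*

For $\alpha\ge2^{-B}$, Theorem 6 with uniform $\omega$ attains this bound. The table compares methods for the safe-suffix benchmark on $K=2^B$ margins, with $\alpha$ and $\delta$ fixed.

| Method | Calibration tasks |
|---|---|
| Uniform convergence or Learn-then-Test | $O(B/\varepsilon^2)$ |
| Bisection with general data reuse | $\tilde O(\sqrt B/\varepsilon^2)$ |
| Proposition 8 | $O((\ln B)/\varepsilon^2)$ |
| Algorithm 1 (optimal) | $\Theta(1/\varepsilon^2+(\ln B)/\varepsilon)$ |

**Limitations and Scope.** The optimality result counts independent labelled tasks. The optimal procedure can need exponentially many runs in $B$, and we do not know whether polynomially many suffice at the same rate. The constants are large, and we report no experiments. We require i.i.d. tasks, whereas native conformal calibration needs only exchangeability. Finally, the oracle inequality bounds the margin. A smaller margin need not reduce workload when the controller reallocates its budget.

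## 6 Conclusion

Pruning can make risk an arbitrary function of exponentially many margins, and native calibration does not control that risk. Closed-loop calibration is nevertheless possible for every budgeted controller. Against stretches of fixed weight, its leading term has the same order as ordinary quantile calibration. The feedback from pruning adds a term of order $(\ln B)/n$, and that term is unavoidable.

## Appendix A: Proofs

We write $\mathrm{kl}$ for binary relative entropy and use $\mathrm{kl}(p,r)\le(p-r)^2/(r(1-r))$.

### A.1 Proof of Lemma 1

Set

$$M=\left\lceil\max\{1/\alpha,\ \alpha\eta^2/\varepsilon^2\}\right\rceil,\qquad N=M+1,\qquad t=\lfloor M\alpha\rfloor,\qquad r_0=t/M.$$

Then $1/\alpha\le M\le2\alpha/\varepsilon^2$ and $1\le t<M$. Let $f(j)$ indicate that more than $t$ of the $N$ tasks have loss one at $j$. Its mean is $\phi(R(j))$, where $\phi(r)=\Pr(\mathrm{Bin}(N,r)>t)$. Writing $D=\phi'(r_0)$, we have

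$$\phi'(r)=N\binom Mt r^t(1-r)^{M-t}=De^{-M\,\mathrm{kl}(r_0,r)}\le D.$$

The standard Stirling bound $\binom Mt r_0^t(1-r_0)^{M-t}\ge(8t(1-r_0))^{-1/2}$ gives $D\ge\sqrt{M/(8\alpha)}$.

For $r\in[\alpha-\varepsilon,\alpha]$, we have $r(1-r)\ge\alpha/4$ and $|r-r_0|\le\max\{\varepsilon,1/M\}$. Hence $M\,\mathrm{kl}(r_0,r)\le8$, and $\phi'\ge e^{-8}D$ on this interval.

Define $m$ and $\gamma$ by $\phi(\alpha-\varepsilon)=m-\gamma$ and $\phi(\alpha-\varepsilon/2)=m+\gamma$. Then

$$\gamma\ge\frac{D\varepsilon}{A}\ge\frac{\varepsilon\sqrt{M/\alpha}}{3A}\ge\frac{\eta}{3A},\qquad \frac N\gamma\le\frac{6A\sqrt{M\alpha}}{\varepsilon}\le C\left(\frac1\varepsilon+\frac{\alpha\eta}{\varepsilon^2}\right).$$

The upper bound on $\mathbb Ef(j)$ holds because $\phi$ is increasing. For the lower bound, $0\le\phi'\le D$ gives

$$\phi(R(j))\ge m+\gamma-D\varepsilon u_j\ge m+\gamma-A\gamma u_j.\qquad\square$$

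### A.2 Proof of Lemma 2

The function $\Phi(z)=\int_0^1g(y)(z-y)^{-1}dy$ is analytic in the upper half-plane and bounded on $\{\operatorname{Im}z\ge\rho\}$. At $z=x+i\rho$, its real part is $H(x)$ and its imaginary part has absolute value at most $\pi$. Therefore

$$\operatorname{Re}e^{\Phi(x+i\rho)/3}\ge\tfrac12e^{H(x)/3}\qquad(x\in\mathbb R).$$

Apply the Poisson formula to this bounded harmonic function at $z_0=\frac12+i(1+\rho)$, where $|\Phi(z_0)|\le1$:

$$e^{1/3}\ge\int_{\mathbb R}\frac{\operatorname{Re}e^{\Phi(x+i\rho)/3}}{\pi(1+(x-\frac12)^2)}\,dx\ge\frac{2}{5\pi}\int_0^1e^{H(x)/3}dx.$$

Finally, $\frac52\pi e^{1/3}<11$. $\square$

### A.3 Proof of Lemma 3

The routine uses $qN\le301N/\gamma$ tasks, so Lemma 1 gives the sample bound.

**Kernel estimates.** An antiderivative of $\psi$ is $\frac12\ln(z^2+\rho^2)$. Every $x\in[0,1]$ is at distance at least $1/2$ from one endpoint. Hence

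$$\frac h2\le\int_0^1|\psi(x-y)|\,dy\le3h,\qquad \int_0^1\frac{dy}{|x-y|+\rho}\le3h.\tag{3}$$

Also $\int_{\mathbb R}|\psi'|=2/\rho$, so $|H_t(x)-H_t(x')|\le2$ whenever $|x-x'|\le\rho$.

**An event that does not depend on $I$.** Let $\mathbb E_t$ denote expectation conditional on the steps before $t$. Put

$$x_t=F_t(b),\qquad \xi_t=\frac{H_t(x_t)_+}{3h}\in[0,1],\qquad U_t=\sum_{j\le b}u_j\int_{c_{t,j}}\psi(x_t-y)\,dy.$$

The function $y\mapsto\psi(x_t-y)$ is nonnegative on the cells $j\le b$ and nonpositive on the others. Lemma 1 and (3) give

$$\mathbb E_tH_t(x_t)\ge\gamma\,(h/2-AU_t).\tag{4}$$

By convexity, $\mathbb E_te^{-\xi_t}\le1-(1-e^{-1})\mathbb E_t\xi_t\le e^{-\mathbb E_t\xi_t/2}$. Thus $\exp\sum_t(\frac12\mathbb E_t\xi_t-\xi_t)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-4}$,

$$\sum_{t=1}^q\xi_t\ge\frac12\sum_{t=1}^q\mathbb E_t\xi_t-4.\tag{5}$$

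Call an execution of Zoom *sound* if (5) holds.

**An interval that makes no progress.** Consider a sound execution. Let $I\ni b$ satisfy $\pi(I)\ge e^{-4h}$ and $\pi'(I)<e^{-2h}$. For every $t$,

$$\pi_t(I)\le(q+1)e^{-2h}\le\rho.$$

The cells of $I$ therefore lie within $\rho$ of $x_t$. On these cells, $1+e^{H_t(x)/3}\ge e^{h\xi_t-2/3}$. By Lemma 2, the normalizer in the update is at most $12$. Consequently,

$$\ln\pi_{t+1}(I)\ge\ln\pi_t(I)+h\xi_t-4.$$

Summing and using $\pi_{q+1}(I)\le1$ gives $\sum_t\xi_t\le4+4q/h\le8$.

Suppose that $\sum_tU_t<qh/(4A)$. Then (4) gives $\sum_t\mathbb E_t\xi_t>\gamma q/12\ge25$, and (5) gives $\sum_t\xi_t>8$. This is a contradiction, so

$$\sum_tU_t\ge\frac{qh}{4A}.\tag{6}$$

**The fallback.** For $a\in I$, we have $|F_t(a)-x_t|\le\rho$. Since $|z|(|z|+2\rho)\le2(z^2+\rho^2)$,

$$|\psi(x_t-y)|\le\frac{2}{|F_t(a)-y|+\rho}.$$

By (3), the normalizer of $\nu_a$ is at most $3hq$. Together with (6), this gives

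$$G(\nu_a)\ge\frac{\sum_tU_t}{6hq}\ge\frac1{24A}.\qquad\square$$

### A.4 Proposition 4: construction and proof

Call an interval *$j$-heavy* for $\pi$ if its mass is at least $\exp(-2^j)$. A *call at level $j$* means $\mathrm{Zoom}(\pi,2^{j-2})$. By Lemma 3, a sound call either makes a $j$-heavy interval containing $b$ into a $(j-1)$-heavy one, or supplies a good fallback for it.

Each call can be unsound with constant probability, and soundness cannot be observed. We therefore try all patterns of accepting and repeating calls on shared data.

**Schedule.** Let $2^{a_0}$ be the least power of two that is at least $4h_0L$. For $i\ge1$, set

$$a_i=a_0+L(2^i-1),\qquad T_i=4L2^i.$$

Then

$$T_i\,2^{-a_{i-1}}\le\frac2{h_0}\,2^{\,i-2^{i-1}}\le\frac12.\tag{7}$$

Let $i^*\ge0$ be the least index with $2^{a_{i^*}}\ge\ln K$. Every nonempty interval is $a_{i^*}$-heavy for the uniform distribution. Starting from that distribution, run phases $i=i^*,\dots,1$. Each phase receives the preceding output.

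**Phase $i$.** Take $T_i$ fresh blocks of tasks and build a binary tree of depth at most $T_i$. Each node carries a distribution and a level. The root carries the input distribution and level $a_i$. A node is *finished* if its level is $a_{i-1}-1$.

At each unfinished node $(\pi,j)$ of depth $t<T_i$, make a call at level $j$ using block $t+1$. Give the node two children: a *repeat* child $(\pi,j)$ and an *accept* child $(\pi',j-1)$.

Finishing takes $L2^{i-1}+1\le T_i/4$ accept steps. The phase outputs the average distribution over its finished nodes. There is at least one such node, and there are at most $2^{T_i}$.

Along a fixed path, successive calls use independent blocks. Any specified $T_i/2$ of these calls are all unsound with probability at most $e^{-2T_i}$. A union bound over paths and subsets shows that, except with probability

$$4^{T_i}e^{-2T_i}\le e^{-T_i/2},$$

every path of length $T_i$ has at most $T_i/2$ unsound calls. Since $\sum_{i\ge1}e^{-T_i/2}\le e^{-L}$, this holds in all phases with probability at least $1-e^{-L}$. Call this event $\mathcal E$.

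**The fallback of an interval.** Suppose $I$ is $a_i$-heavy for the input of phase $i$ but is not $a_{i-1}$-heavy for its output. Walk down from the root. At $(\pi,j)$, take the accept child if $I$ is $(j-1)$-heavy for $\pi'$, and the repeat child otherwise. The interval is then always heavy at the current level.

The walk cannot finish. If it did, (7) would give $I$ an output mass of at least

$$2^{-T_i}\exp(-2^{a_{i-1}-1})\ge\exp(-2^{a_{i-1}}).$$

So the walk contains $T_i$ calls and fewer than $T_i/4$ accept steps. Define $\nu_I$ to be the average of the fallbacks $\nu_{\min I}$ from these calls. This definition does not use $b$.

On $\mathcal E$, at least $T_i/4$ of the calls are sound and followed by a repeat step. If $b\in I$, Lemma 3 and the linearity of $G$ give

$$G(\nu_I)\ge\frac1{96A}.\tag{8}$$

**Output.** Put $\theta=\exp(-2^{a_0})\ge e^{-8h_0L}$. Let $Q$ be the set of indices whose cells under the final distribution contain an integer multiple of $\theta$. Then $|Q|\le1/\theta$.

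The complement of $Q$ consists of at most $|Q|+1$ maximal intervals, each of final mass less than $\theta$. Each such $I$ was $a_{i^*}$-heavy initially and is not $a_0$-heavy finally. It therefore meets the hypothesis of the preceding step in some phase. Use the first such phase to define $\nu_I$.

Return the uniform mixture of these $\nu_I$ and the point masses on $Q$. It has at most $3/\theta$ components. If $b\in Q$, one component has gain $u_b\ge1/2$. Otherwise, on $\mathcal E$, one component satisfies (8). In both cases,

$$G(\nu)\ge\frac{\theta}{288A}\ge e^{-C_0L}$$

for a sufficiently large $C_0$.

**Sample count.** Calls in phase $i$ have level at least $a_{i-1}$. The total number of tasks is therefore at most

$$C\sum_{i=1}^{i^*}T_i\left(\frac1\varepsilon+\frac{\alpha\,2^{-a_{i-1}}}{\varepsilon^2}\right).$$

If $i^*\ge1$, minimality gives $L(2^{i^*-1}-1)<\log_2\ln K$, so $\sum_iT_i\le C(L+\Lambda)$. By (7), $\sum_iT_i2^{-a_{i-1}}\le C$. $\square$

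### A.5 Proof of Theorem 5

For large $C_1$, Proposition 4 shows that each call in line 3 fits within the unreserved tasks.

**Validity.** The draws $k_i$ are independent of the test tasks. Fix $t\ge0$ and an index $i$ with $\sigma_i\le\alpha$. If $R(k_i)>\alpha+t$, the Chernoff lower-tail bound shows that $k_i$ is certified with conditional probability at most

$$\exp\left(-\frac{n'(t+\sigma_i)^2}{2(\alpha+t)}\right)\le\frac{\delta}{4i^2}\exp\left(-\frac{n't^2}{2(\alpha+t)}\right).$$

Here we used $(t+\sigma_i)^2\ge t^2+\sigma_i^2(\alpha+t)/\alpha$. Summing over $i$ gives

$$\Pr\big(R(\widehat k)>\alpha+t\big)\le\frac\delta2\exp\left(-\frac{n't^2}{2(\alpha+t)}\right).\tag{9}$$

In particular, $R(\widehat k)\le\alpha$ except with probability $\delta/2$.

**Gain of the mixture.** If no stretch satisfies (1), we are done. Otherwise, fix one such stretch $[b,s^*]$ with the smallest left endpoint, and let $w$ be its weight. This choice does not depend on the data.

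Put $L=\lceil\ln(8/(w\delta))\rceil$ and $\varepsilon=\varepsilon_L$. The correction subtracted in (1) is at most $\alpha$, because risks are nonnegative. Take the constant in (1) sufficiently large relative to $C_1$. Then $L\le\alpha n$, so $L/n\le\sqrt{\alpha L/n}$, and $\varepsilon$ is at most half of that correction. Thus $L$ is kept in line 2.

For each $s\in[b,s^*]$, Assumption 1 holds on $[s]$ with this same $b$. Apply Proposition 4, and Markov's inequality to the $\omega$-mass of the failed calls. Except with probability $2e^{-L}$, the successful values of $s$ have mass at least $w/2\ge e^{-L}$. On that event,

$$G(\nu)\ge g:=e^{-(C_0+2)L}.$$

**Certification.** Condition on such a $\nu$. For integers $r\ge0$, let $S_r=\{j\le b:u_j>r\}$. Since $G(\nu)\le\sum_r\nu(S_r)$, some $r$ satisfies $\nu(S_r)\ge2^{-r-1}g$.

Except with probability $e^{-L}$, the first index $i$ with $k_i\in S_r$ is at most $\lceil2^{r+1}L/g\rceil$. For this index, $\ln(4i^2/\delta)\le C_2L(r+1)$, where $C_2$ depends only on $C_0$. Taking $C_1\ge8\sqrt{C_2}$ gives

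$$\sigma_i\le\frac{(r+1)\varepsilon}4,\qquad R(k_i)\le\alpha-\frac{(r+1)\varepsilon}2.$$

So $k_i$ is certified unless $\widehat R(k_i)>R(k_i)+\varepsilon/4$. By Bernstein's inequality, the latter event has probability at most $\exp(-n'\varepsilon^2/(48\alpha))\le e^{-L}$.

Hence $\widehat k\le b$ except with probability $4e^{-L}\le\delta/2$. $\square$

### A.6 Proofs of Theorem 6 and Corollary 7

**Theorem 6.** Use $n_0=\lfloor n/2\rfloor$ tasks as a pilot sample. Form a grid from $0$ and all breakpoints of their loss functions. It has $K\le n2^B$ points. Write $\tau^-$ for the largest grid point not exceeding $\tau$. Push $\omega$ forward under $\tau\mapsto\tau^-$, and run Algorithm 1 on the remaining tasks with failure probability $\delta/2$. Interpret $\infty$ as $\tau=1$.

Fix a stretch $[\tau,\tau']$ satisfying (2). For large $C$, this forces $\alpha n\ge\ln(1/(w\delta))\ge1$. The grid stretch $[\tau^-,\tau'^-]$ has weight at least $w$. All its points except possibly $\tau^-$ lie in $[\tau,\tau']$.

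To control $R(\tau^-)$, let $\beta(x)$ be the last breakpoint of $\ell(x,\cdot)$ not exceeding $\tau$, or $0$ if there is none. If $\beta(X)\le\tau^-$, then $\ell(X,\tau^-)=\ell(X,\tau)$. Also, $\tau^-$ is at least the maximum of $\beta$ over the pilot sample. The probability that a maximum of $n_0$ i.i.d. observations leaves more than mass $p$ above it is at most $(1-p)^{n_0}$. Thus, except with probability $\delta/2$,

$$R(\tau^-)\le R(\tau)+\frac{\ln(2/\delta)}{n_0}.$$

Since $\alpha\ge2^{-B}$ and $\alpha n\ge1$,

$$\Lambda\le\ln\big(2B+\ln(16\alpha n)\big)\le\ln(2B)+2\sqrt{\alpha n}.$$

Both $\Lambda/n$ and $\ln(2/\delta)/n_0$ are absorbed by the correction in (2). Theorem 5, applied conditionally on the pilot sample, gives

$$\Pr\big(R(\widehat\tau)\le\alpha,\ \widehat\tau\le\tau\big)\ge1-\delta.$$

These events decrease as $\tau$ decreases. Passing to the infimum of the qualifying left endpoints proves the simultaneous statement. If no stretch qualifies, validity follows directly from Theorem 5. $\square$

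**Corollary 7.** If $\alpha'<\alpha/2$, the output has risk zero, and no stretch satisfies (2) once $C$ is large.

Otherwise, $\alpha n\ge36$. Theorem 6 applies at level $\alpha'$ with $B+1$ in place of $B$, and $\alpha-\alpha'$ is absorbed into (2). Integrating (9) over $t$, with $n'\ge n/4$, gives

$$\mathbb E R(\widehat\tau)\le\alpha'+\frac\delta2\left(\sqrt{\frac{\pi\alpha}{n'}}+\frac4{n'}\right)\le\alpha'+3\sqrt{\frac\alpha n}=\alpha.\qquad\square$$

### A.7 Proof of Proposition 8

Start with endpoints $0$ and $K+1$. At each step, compute the empirical risk $\widehat R(k)$ at the rounded-down midpoint $k$, always on the same tasks.

- If $\widehat R(k)>\alpha-\varepsilon/4$, make $k$ the lower endpoint.
- If $\widehat R(k)<\alpha-3\varepsilon/4$, make $k$ the upper endpoint.
- Otherwise, return $k$.

When the endpoints are adjacent, return the upper one.

Compare this with the deterministic bisection that tests whether $R(k)>\alpha-\varepsilon/2$. It visits at most $\lceil\log_2(K+1)\rceil$ points. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, each of them satisfies

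$$|\widehat R(k)-R(k)|<\varepsilon/4\ \text{ if }R(k)\le\alpha,\qquad \widehat R(k)>\alpha-\varepsilon/4\ \text{ if }R(k)>\alpha.$$

On this event, the empirical procedure follows the deterministic path until it stops. An early output has risk in $(\alpha-\varepsilon,\alpha]$, so it lies below $b$. Otherwise, the final lower endpoint is $0$ or has risk above $\alpha-\varepsilon$. The upper endpoint is then at most $b$, and its risk is at most $\alpha-\varepsilon/2$. $\square$

### A.8 Proof of Theorem 9

**Depth-first search realizes every loss vector.** Put $D=\lfloor B/2\rfloor-1$ and $K=2^D$. Divide $[0,1/2)$ into $K$ equal half-open cells. Given $f\in\{0,1\}^K$, build a binary tree of depth $D$ whose nodes represent the dyadic subintervals of $[0,1/2)$.

An internal node with midpoint $g$ first proposes its upper half, with score $1-g$. It then proposes its lower half, with score $1$. The node for cell $k$ first proposes a solution with score $1-f(k)/2$, then a dead end with score $1$.

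Both candidates at every internal frontier are valid, so no loss occurs there. A margin in cell $k$ leads the search to the node for $k$, using $2D+2\le B$ scores in total. If $f(k)=0$, the search finds the solution and stops. If $f(k)=1$, the solution is pruned and the loss is one.

Thus the loss equals $f(k)$ on cell $k$ and vanishes on $[1/2,1]$. The task is a function of $f$, so its tree reveals nothing further.

**The first term.** We use a standard change of measure. Let $M$ be the largest power of two below $1/(2w)$. Then $2\le1/(4w)\le M\le K$. Group the cells into $M$ equal consecutive blocks, each longer than $w$.

Under $P_0$, the loss is constant on each block, and the block losses are independent $\mathrm{Bernoulli}(\alpha+\varepsilon)$ variables. Under $P_j$, block $j$ has mean $\alpha-\varepsilon$ instead.

Under $P_0$, a reliable procedure outputs a margin below $1/2$ with probability at most $\delta$. Some block $j$ is therefore chosen with probability at most $\delta/M$. Under $P_j$, that block must be chosen with probability at least $1-\delta$. Data processing gives

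$$\frac{16n\varepsilon^2}{\alpha}\ge n\,\mathrm{kl}(\alpha-\varepsilon,\alpha+\varepsilon)\ge(1-\delta)\ln\frac M\delta-\ln2\ge\frac14\ln\frac1{w\delta}.\tag{10}$$

**The second term.** Take an auxiliary complete binary tree with leaves $1,\dots,K$. Number its internal nodes $1,\dots,K-1$ from left to right, so that node $k$ separates leaves $k$ and $k+1$. Give each internal node an independent fair label, *left* or *right*. These labels determine the task distribution and are shared by all tasks. Following them from the root leads to a leaf $b$.

Call a node *decisive for $k$* if it is $k$ itself, or an ancestor of $k$ whose label points away from $k$. The decisive node nearest the root is labelled *right* exactly when $k<b$.

Generate a vector $y$ as follows. Reveal each level of the tree independently with probability $3/4$. Set $y(k)=1$ if some decisive node for $k$ is revealed and the highest such node is labelled *right*. Otherwise set $y(k)=0$, and also set $y(K)=0$. The vector $y$ depends only on the revealed labels. For every labelling,

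$$\Pr\big(y(k)=\mathbf 1\{k<b\}\big)\ge3/4.$$

Each task has a fresh vector $f=y$ with probability $4\varepsilon$, the all-ones vector with probability $\alpha-2\varepsilon$, and the zero vector otherwise. The risk is then at least $\alpha+\varepsilon$ before cell $b$, and at most $\alpha-\varepsilon$ from cell $b$ through $\tau=1$. A reliable procedure must identify $b$.

Suppose that $4^{40\varepsilon n}\le D/3$. By Markov's inequality, with probability at least $0.9$, at most $40\varepsilon n$ tasks use $y$. Conditional on any such count, each level stays unrevealed in all tasks with probability at least $3/D$, independently across levels. So some level is never revealed with overall probability at least $0.9(1-e^{-3})$.

At the first such level, the label on the path to $b$ is a fair coin independent of the observations. The error probability, averaged over the labels, is therefore at least $0.45(1-e^{-3})>1/4$. It exceeds $1/4$ for some fixed labelling, contradicting reliability. Hence

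$$n\ge\frac{\log_4(D/3)}{40\varepsilon}.$$

This gives $n\ge c(\ln B)/\varepsilon$ when $B$ exceeds an absolute constant. For smaller $B$, the same bound follows from (10), because $\alpha\ge2\varepsilon$. Averaging the two lower bounds completes the proof. $\square$
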